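# Tight worst-case bounds for intersection point searching in top-$k$-sum projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan and Yan compute the Euclidean projection onto the top-$k$-sum constraint by EIPS, a sorting-free search for the intersection of two monotone curves. They bound its cost by $O(n^3)$ and observe linear running times. We determine its worst case in exact arithmetic. With the warm start and the filter that they describe, EIPS uses $O(n^2)$ operations on every input. With zero tolerance, this order is attained for every $2\le k\le n/2$, and without the warm start the cubic bound is attained for $k=2$. Other update rules cannot reduce the order of the iteration count: for $2\le k\le n/2$, any exact method that sees the data only through values, slopes and adjacent breakpoints of the two curves needs $\Omega(n)$ evaluations, even if it is randomized. These examples use long integers. For multiples $k$ of three with $24\le k\le n/10$, we also give $O(\log n)$-bit integers on which EIPS with small tolerance needs $\Omega(kn)$ operations in every input order. Finally, on independent uniform data and in an open range of parameters, EIPS with zero tolerance needs $\Omega(n\log n)$ operations with probability tending to one.

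## 1 Introduction

Given $\boldsymbol a\in\mathbb R^n$, $r\in\mathbb R$ and $k\in\{1,\dots,n\}$, we study the cost of solving

$$\min_{\boldsymbol x\in\mathbb R^n}\ \tfrac12\|\boldsymbol x-\boldsymbol a\|^2\quad\text{subject to}\quad \mathrm T_{(k)}(\boldsymbol x)\le r,\tag{1.1}$$

where $\mathrm T_{(k)}(\boldsymbol x)$ adds up the $k$ largest entries of $\boldsymbol x$. This projection is a subproblem of methods for optimization under conditional value at risk constraints.

Wu et al. [12] solve (1.1) by a grid search of cost $O(k(n-k))$. The methods of Roth and Cui [11] and of Luxenberg et al. [7] take $O(n)$ operations once $\boldsymbol a$ is sorted. Pan and Yan [9] dispense with the sort. Their Efficient Intersection Point Searching (EIPS) applies secant and Newton steps to the difference of two piecewise linear functions, one of which is evaluated by a variant of Condat's simplex projection [4]. They multiply $O(n)$ iterations by the $O(n^2)$ cost of one evaluation to obtain $O((n+k)n^2)$ [9, Theorem 1]. They regard this bound as conservative, and their experiments suggest $O(n)$. To our knowledge, no sharper analysis of EIPS has appeared.

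The closest earlier results concern problems with a single threshold. Cominetti et al. [3] analyze a Newton method for the continuous quadratic knapsack problem that has $O(n)$ iterations and cost $O(n^2)$. Liu et al. [6] construct quadratic instances for threshold methods of Condat's type. These results do not say how often an expensive inner solve can recur within an outer search.

We prove the following.

- With its warm start and filter, EIPS costs $O(n^2)$ on every input (Theorem 1). Thus the bound for one evaluation also covers all evaluations together.
- With zero tolerance, this is tight for each $2\le k\le n/2$. If the warm start is omitted, the cost can be $\Omega(n^3)$ for $k=2$ (Theorem 4).
- For $2\le k\le n/2$, every exact method based on evaluating the two curves needs $\Omega(n)$ evaluations in the worst case (Theorem 3).
- For multiples $k$ of three with $24\le k\le n/10$, an arithmetic progression together with one repeated value forces $\Omega(k(n-k))$ operations at small tolerance (Theorem 2). This is the order of the grid search.
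- On the uniform data used in [9], in a parameter range that includes points of their grid, zero tolerance costs $\Omega(n\log n)$ with probability tending to one (Theorem 5).

Several ingredients are known. The second inequality of Lemma 5 is Radzik's inequality for Newton's method [10], adapted to Condat's updates. Theorems 2 and 5 exploit the classical tendency of false position to retain one endpoint. Theorem 3 is a randomized resisting-oracle argument in the tradition of Nemirovski and Yudin [8], and recursively nested instances for intersecting two curves appear in Assadi et al. [1]. The main new step is the amortization in Section 3, which links the inner and outer iterations.

Our statements about EIPS concern the description in [9], with exact unit-cost arithmetic, and not the accompanying software. The lower bounds do not apply to methods that choose pivots by rank, such as the median-based methods of Brucker [2] and Condat [5] for related projections.

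Section 2 sets up the two curves and the algorithm. Section 3 proves the upper bound, Section 4 constructs the worst-case instances, and Section 5 treats uniform data.

**Notation.** We write $\vec a_1\ge\dots\ge\vec a_n$ for the sorted entries of $\boldsymbol a$, and count entries with multiplicity. Put $t_+=\max\{t,0\}$ and

$$S(t)=\sum_i(a_i-t)_+,\qquad m(t)=|\{i:a_i\ge t\}|,\qquad m^+(t)=|\{i:a_i>t\}|.$$

The symbol $\log$ denotes the binary logarithm.

## 2 Intersection problem analysis

Section 2.1 records three properties of the slopes of the curves. Section 2.2 restates EIPS.

### 2.1 The two curves

EIPS handles $k\in\{1,n\}$ in closed form, and it detects $r\ge\mathrm T_{(k)}(\boldsymbol a)$ in $O(kn)$ operations [9]. We therefore assume $2\le k\le n-1$ and $r<\mathrm T_{(k)}(\boldsymbol a)$.

The convex function $\varphi(t)=kt+S(t)$ decreases strictly up to $\vec a_{k+1}$, equals $\mathrm T_{(k)}(\boldsymbol a)$ on $[\vec a_{k+1},\vec a_k]$, and then increases strictly. For $u\ge\vec a_{k+1}$, define

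$$F(u)=\frac{r-S(u)}k,\qquad G(u)=\min\{l:\varphi(l)=\varphi(u)\},\qquad D(u)=G(u)-F(u).$$

The first two functions are $F_r$ and $G_r$ of [9]. The function $F$ is nondecreasing, $G$ is nonincreasing, and $D(\vec a_{k+1})>0$. By Lemma 1 below, $D$ has a unique zero $u^\star$. Put $l^\star=F(u^\star)$. The projection is recovered from $u^\star$ in $O(n)$ operations [9, Lemma 4].

Let $s(u)=-D'(u^+)$. For $x<y$, let $\sigma(x,y)=(D(x)-D(y))/(y-x)$ be the average of $s$ over $[x,y]$. For $u\ge\vec a_k$, put

$$p(u)=k-m^+(u)\in[1,k],\qquad q(u)=m(G(u))-k\in[1,n-k].$$

Both $p$ and $q$ are nondecreasing. Differentiating $\varphi(G(u))=\varphi(u)$ gives

$$-G'(u^+)=\frac{p(u)}{q(u)}\ge\frac1n,\qquad s(u)=\frac{p(u)}{q(u)}+1-\frac{p(u)}k.\tag{2.1}$$

On $[\vec a_{k+1},\vec a_k)$ we have $s=1$.

**Lemma 1.** *(a) We have $1/n\le s\le n$. (b) If $\vec a_k\le x\le y$, then $s(y)\le k\,s(x)/p(x)$. (c) The total variation of $\log s$ is $O(\log n)$.*

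*Proof.* By (2.1), $s$ is a convex combination of $k/q$ and $1$, which gives (a). The ratio $s/p=1/q+1/p-1/k$ is nonincreasing and $p\le k$, which gives (b). On $[\vec a_k,\infty)$, the function $\log s=\log p+\log(s/p)$ is a sum of two monotone functions, each with a range of length $O(\log n)$. The jump at $\vec a_k$ is at most $\log n$. ∎

### 2.2 The algorithm

EIPS takes a tolerance $\epsilon\ge0$. It maintains a bracket $(u_L,u_R)$ around $u^\star$ and a trial point $u_C$. Computed values of $D$ are stored.

**Initialization step.** Newton's method for $\varphi(u)=r$ is run from $u^1=r/k$ until $m(u^i)\ge k$. This takes at most $k$ steps of cost $O(n)$ [9, proof of Theorem 1]. Unless the projection is returned at this stage, one endpoint is set as follows, and the other is infinite. For $i>1$, write $w=u^{i-1}\in(\vec a_k,\vec a_1)$.

- Flag 1 ($i=1$): $u_R=\vec a_1$ and
$$u_C=u_R+D(u_R)\,\frac{m(G(u_R))-m(u_R)}k.\tag{2.2}$$
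This case occurs whenever $m(r/k)>k$, $\vec a_1>\vec a_k$ and $D(\vec a_1)<0$.
- Flag 2 ($i>1$, $D(w)>0$): $u_L=w$ and $u_C=w+kD(w)/(2m(w))$.
- Flag 3 ($i>1$, $D(w)\le0$): $u_R=w$ and $u_C=\frac12\big(w+\max\{u^i,\,w+kD(w)/m(w)\}\big)$.

**Pivot step.** The following iteration is repeated.

1. While $m(u_C)>k$, perform the *halving* $u_C\gets(u_C+u_R)/2$. Then end the search if $|D(u_C)|\le\epsilon$.
2. Suppose $m(u_C)=m(u_L)$. If $D(u_C)>0$, set $u_L\gets u_C$ and move $u_C$ to the next larger entry. If now $D(u_C)\le0$, go to the Exact step.
3. Suppose instead $m(u_C)=m(u_R)$. If $D(u_C)<0$, set $u_R\gets u_C$ and move $u_C$ to the next smaller entry. If now $D(u_C)\ge0$, set $u_L\gets u_C$ and go to the Exact step.
4. Let $u_C$ replace $u_L$ if $D(u_C)>0$, and $u_R$ otherwise. The new $u_C$ is the zero of the secant of $D$ through $u_L$ and $u_R$. If one endpoint is infinite, the last two values of the other are used.

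Two boundary cases are left open in [9]. We use $G(\vec a_{k+1})=\vec a_{k+1}$, and we go to the Exact step if rule 2 finds no larger entry. Neither case occurs in our examples.

**Exact step.** While $|D(u_L)|>\epsilon$, set $u_L\gets u_L+D(u_L)/s(u_L)$.

**Calculating $G(u)$.** We refer to one such calculation as a *call*. Put $H=k-m(u)$. If $H\le0$, one scan suffices. Otherwise, let $\boldsymbol b$ list the entries below $u$. The call maintains a sublist $\boldsymbol v$ and the number

$$\rho=\frac{\sum_{a\in\boldsymbol v}a-Hu}{|\boldsymbol v|-H},\tag{2.3}$$

which is updated after every change of $\boldsymbol v$. Initially $\boldsymbol v$ is a prefix of $\boldsymbol b$. A forward scan appends each later entry that exceeds $\rho$. Then the call makes *sweeps* through $\boldsymbol v$ from front to back, deleting each entry that is at most $\rho$, until a sweep deletes nothing. The number $\rho$ never decreases, and it ends at $G(u)$ with $\boldsymbol v$ consisting of the entries in $(G(u),u)$ [9, Section 3.1].

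There are two ways to start a call.

- The *cold start*, displayed in [9, Algorithm 1], keeps the input order and uses a prefix of length $H+1$.
- The *warm start*, described after that algorithm, moves the entries in $[F(u),u)$ to the front. If there are more than $H$ of them, they form the prefix. In that case the forward scan is skipped when $\rho\ge F(u)$.

The *filter* [9, Section 3.3] restricts $\boldsymbol b$ to $[G(u_R),u_R)$ whenever $u_R$ is set. We use it throughout, with $G(+\infty)=-\infty$. The other acceleration in [9] concerns only the evaluation of $F$ and affects none of our bounds.

## 3 A quadratic upper bound

We first count the outer iterations and measure their progress. We then analyze one sweep and sum over all calls.

### 3.1 Outer iterations

**Lemma 2.** *The Pivot step and the Exact step have $O(n)$ iterations each. The iterates of the Exact step increase and do not exceed $u^\star$. Each of its steps that misses $u^\star$ strictly increases $q$.*

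*Proof.* Consider a Pivot iteration other than the last. If it moves $u_L$, it lowers $m(u_L)+m^+(u_L)$ by at least one. Indeed, it either lowers $m(u_L)$ or moves $u_L$ onto a larger entry by rule 2. If it moves $u_R$, it raises $m(u_R)$, by rule 3. Hence there are $O(n)$ Pivot iterations.

When the Exact step begins, $(u_L,u^\star)$ contains no entry. If $u_L<\vec a_k$, then $D$ is affine on this interval and one step suffices. Otherwise $p$ is constant on $[u_L,u^\star)$, so $s$ is nonincreasing there and Newton's method does not overshoot. A step that misses $u^\star$ must lower $s$, and so it must raise $q$. ∎

**Lemma 3.** *A Pivot iteration makes $O(\log n)$ halvings, and a whole run makes $O(n)$ halvings.*

The proof is in Appendix A.

Let $u_1<\dots<u_J$ be the points of $(\vec a_k,u^\star)$ at which calls are made. They are visited in this order, and $J=O(n)$. Put $u_j=u^\star$ for $j>J$, and let $d_j=D(u_j)$.

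**Lemma 4.** *There is an integer $L=O(\sqrt{n\log n})$ such that, for all $j\le J$,*

$$u_{j+6}-u_j\ge d_j/n\qquad\text{and}\qquad d_{j+L}\le d_j/n^3.$$

*Proof.* Call an index $2\le i\le J$ *regular* if $u_i$ is produced by a secant or Newton step with $u_L=u_{i-1}$. Then $u_i=u_{i-1}+d_{i-1}/\sigma_i$, where $\sigma_i\le n$ is the magnitude of the slope used.

Every other $u_i$ with $i\ge2$ is the initial trial point, the entry at which rule 3 ends the Pivot step, or an entry selected by rule 2. Points of the last kind are never adjacent in the list. Hence any six consecutive indices in $\{2,\dots,J\}$ include a regular one.

If $j+6>J$, the first inequality follows from $s\le n$. Otherwise, take a regular $i\in(j,j+6]$. Since $u+D(u)/n$ is nondecreasing,

$$u_i\ge u_{i-1}+d_{i-1}/n\ge u_j+d_j/n.$$

For the second inequality we distinguish two kinds of regular steps.

**Newton steps and secant steps with $u_R=+\infty$.** Here $\sigma_i$ is $s(u_{i-1})$ or $\sigma(u_{i-2},u_{i-1})$, and

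$$d_i=d_{i-1}\big(1-\sigma(u_{i-1},u_i)/\sigma_i\big).$$

If $d_i>d_{i-1}/2$, then $\log s$ varies by more than one on $[u_{i-2},u_i]$, where $u_0:=u_1$. By Lemma 1(c), this happens $O(\log n)$ times. Every other such step at least halves $D$. Therefore $O(\log n)$ steps of this kind reduce $D$ by a factor of $n^3$.

**Secant steps with finite $u_R$.** Averaging Lemma 1(b) over $x\in[u_L,u^\star]$ and $y\in[u^\star,u_R]$ gives $\sigma(u^\star,u_R)\le k\,\sigma(u_L,u^\star)/p(u_L)$. The same bound holds for $\sigma_i=\sigma(u_L,u_R)$, which is a convex combination of $\sigma(u_L,u^\star)$ and $\sigma(u^\star,u_R)$. Thus

$$u^\star-u_i\le\big(1-p(u_L)/k\big)(u^\star-u_{i-1}).$$

Now $p(u_L)\ge k-\frac12(m(u_L)+m^+(u_L))\ge1$. By the proof of Lemma 2, the middle expression grows by at least $1/2$ between two such steps. So the $h$-th such step has $p(u_L)\ge h/2$, and any $h$ of them multiply the distance to $u^\star$ by at most $\exp(-h^2/(4k))$. For some $h=O(\sqrt{n\log n})$ this is at most $n^{-5}$. By Lemma 1(a), $D$ is then reduced by a factor of at least $n^3$.

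Choose $L=O(\sqrt{n\log n})$ so that any $L$ consecutive indices contain enough regular steps of one of the two kinds. This settles the case $j+L\le J$. Otherwise $d_{j+L}=0$. ∎

### 3.2 Progress of one sweep

Put $g_j=G(u_j)$ and $I_j=[F(u_j),g_j]$. The intervals $I_j$ are nested and have lengths $d_j$. Let $Q(t)=m^+(t)-k$. Since $g_1<\vec a_{k+1}$, the function $Q$ is nonincreasing with values in $[1,n]$ on $(-\infty,g_1]$.

For the call at $u=u_j$ and $t\le u$, define

$$\psi(t)=\varphi(t)-\varphi(u)=\sum_{a_i<u}(a_i-t)_+-H(u-t).$$

Then $\psi(g_j)=0$ and $\psi'(t^+)=-Q(t)$. Hence

$$g_j-t\le\psi(t)\le n(g_j-t)\qquad(t\le g_j).\tag{3.1}$$

**Lemma 5.** *With the warm start, $\rho$ stays in $I_j$ throughout the call at $u_j$. A sweep that changes $\rho$ to $\rho'$ satisfies*

$$\rho'-\rho\ge\frac{\psi(\rho)}{Q(\rho)},\qquad \psi(\rho')\le\Big(1-\frac{Q(\rho')}{Q(\rho)}\Big)\psi(\rho).$$

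*Proof.* Let $f=\max\{F(u),G(u_R)\}\le g_j$. More than $H$ entries lie in $[f,u)$, so they form the initial list $\boldsymbol v$. The decreasing affine function $t\mapsto\sum_{a\in\boldsymbol v}(a-t)-H(u-t)$ equals $\psi(f)\ge0$ at $f$. Its zero, which is the initial $\rho$, is therefore at least $f$. This proves the first claim. It also shows that $\boldsymbol v$ always contains all entries in $(\rho,u)$.

After a sweep, the new list $\boldsymbol v'$ lies in $(\rho,u)$, and the entries of this interval missing from $\boldsymbol v'$ are at most $\rho'$. Consequently,

$$\psi(\rho)-Q(\rho)(\rho'-\rho)=\sum_{\rho<a_i<u}(a_i-\rho')-H(u-\rho')\le\sum_{a\in\boldsymbol v'}(a-\rho')-H(u-\rho')=0.$$

This is the first inequality. The second follows from it and from $\psi(\rho')\le\psi(\rho)-Q(\rho')(\rho'-\rho)$. ∎

### 3.3 Complexity analysis

A sweep either reduces $\psi$ sharply or crosses a region where $Q$ drops. The function $Q$ is the same in all calls, and Lemma 4 limits how many calls can be charged to the same region.

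**Theorem 1.** *For every input and every $\epsilon\ge0$, EIPS with the warm start and the filter makes $O(n)$ sweeps in total and uses $O(n^2)$ operations.*

*Proof.* By Lemmas 2 and 3, there are $O(n)$ calls, and the work outside the sweeps is $O(n^2)$. A sweep costs $O(n)$, so it remains to count sweeps. Calls at $u\le\vec a_k$ make none. A call at $u^\star$ makes at most $n$.

**Calls to the right of $u^\star$.** In a call at $u>u^\star$, every sweep but the last deletes an entry of $[G(u_R),G(u)]$, because of the filter. The point $u$ becomes $u_R$ before the next call of this kind. Each entry therefore lies in at most two of these intervals, and these calls make $O(n)$ sweeps.

**Late sweeps to the left of $u^\star$.** Call a sweep at $u_j$ *late* if it starts with $\rho\ge g_{j+6}$, and *early* otherwise. Apart from the first and the last, each late sweep deletes an entry of $(g_{j+6},g_j]$. Each entry lies in at most six such intervals. So there are at most $6n+2J$ late sweeps.

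**Early sweeps to the left of $u^\star$.** By (2.1) and Lemma 4, $g_j-g_{j+6}\ge d_j/n^2$. By (3.1) and Lemmas 4 and 5, an early sweep at $u_j$ therefore satisfies

$$d_j/n^2\le\psi(\rho)\le nd_j,\qquad \rho'-\rho\ge d_j/n^3\ge d_{j+L}.\tag{3.2}$$

Put $\theta=n^{-1/4}$. We divide the early sweeps into three classes.

1. Suppose $Q(\rho')\ge(1-\theta)Q(\rho)$. Then the sweep multiplies $\psi$ by at most $\theta$. By (3.2), a call contains at most $13$ such sweeps.
2. Suppose $[\rho,\rho']$ meets $I_{j+L}$. Within a call, the intervals $[\rho,\rho']$ have disjoint interiors, and by (3.2) their lengths are positive and at least that of $I_{j+L}$. A call contains at most three such sweeps.
3. In every remaining sweep, $[\rho,\rho']\subseteq I_j\setminus I_{j+L}$ and $\ln Q(\rho)-\ln Q(\rho')\ge\theta$.

To count the third class, define a measure on $(-\infty,g_1]$ by $\nu((x,y])=\ln Q(x)-\ln Q(y)$. Its total mass is at most $\ln n$. Because the $I_j$ are nested, each point belongs to at most $L$ of the sets $I_j\setminus I_{j+L}$. The third class thus contains at most

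$$\frac1\theta\sum_{j\le J}\nu(I_j\setminus I_{j+L})\le\frac{L\ln n}\theta=O\big(n^{3/4}\log^{3/2}n\big)$$

sweeps over all calls. The first two classes contain at most $16J$. The total is $O(n)$. ∎

## 4 Worst-case instances

Section 4.1 gives a slow instance with small integers. Section 4.2 treats arbitrary update rules, and Section 4.3 uses that result to show that both the quadratic and the cubic bounds are attained.

### 4.1 Small integers in any order

**Theorem 2.** *Let $k=3h$ with an integer $h\ge8$, let $n\ge10k$, and put $c=h(2h-1)$. Let $\boldsymbol a$ be any permutation of*

$$(k,\,k-1,\,\dots,\,1,\,0,\,-c,\,\dots,\,-c)\in\mathbb Z^n,$$

*and let $r=h(h+1)/2-kc$. For $0\le\epsilon<h/8$ and either start, EIPS makes at least $\lfloor k/24\rfloor$ calls that each process at least $n-k-1$ entries.*

*Proof.* For $u\ge0$ we have $\varphi(u)-\varphi(0)=\sum_{i=1}^k(u-i)_+$. For $-c\le l\le0$ we have $\varphi(l)-\varphi(0)=-l$. Hence $G(u)=-\sum_{i=1}^k(u-i)_+$ on $[0,2h]$, and $G(2h)=-c=F(2h)$. So $u^\star=2h$.

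We use $\sum_{i\ge1}(x-i)_+\le\frac12(x-\frac12)^2$ at $x=3h/2$. For $0<u\le3h/2$, this gives

$$D(u)\ge G(3h/2)-F(2h)\ge c-\frac{(3h-1)^2}8\ge\frac{3h^2}4.\tag{4.1}$$

On $[2h,3h]$ we have $q=n-k\ge k$, so (2.1) gives $(k-u)/k\le s(u)\le1$. Integrating, we obtain

$$-D(3h)\ge h/6,\qquad h/8\le-D(u)\le h\quad(5h/2\le u\le3h).\tag{4.2}$$

Since $r<0$, the run has Flag 1. By (2.2) and (4.2), $u_C\le k-(n-1)/18\le k/2$. After any halvings, $u_C\in(0,3h/2]$. The first iteration makes this point $u_L$ and leaves $u_R=3h$.

As long as $u_R\ge5h/2$, inequalities (4.1) and (4.2) bound the secant step by

$$u_R-u_C=\frac{|D(u_R)|\,(u_R-u_L)}{D(u_L)+|D(u_R)|}\le\frac{h\cdot3h}{3h^2/4}=4.$$

If rule 3 applies, then $u_C$ and $u_R$ lie in the same interval $(i-1,i]$, and $u_C$ moves to $i-1\ge u_R-1$. Thus an iteration lowers $u_R$ by at most four.

During the next $\lfloor h/8\rfloor$ iterations, all trial points are therefore at least $5h/2$. They satisfy $D<-\epsilon$ and do not trigger rule 2, so the loop continues. At each of them $G<-c$, and the final list $\boldsymbol v$ contains all $n-k-1$ copies of $-c$. ∎

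**Remark 4.1.** EIPS commutes with increasing affine changes of scale. If the instance is rescaled to $[0,1]^n$, the condition on the tolerance becomes $\epsilon<1/(16(h+1))$. Take $n=10^7$ and $\epsilon=10^{-8}$, as in [9], and $k=999{,}999$. Then EIPS makes at least $41{,}666$ calls on lists of at least $9\cdot10^6$ entries.

### 4.2 Arbitrary update rules

The *record* of $t\in\mathbb R$ consists of $S(t)$, $m(t)$, $m^+(t)$ and the nearest entries strictly below and above $t$. A *query* at $t$ returns its record. If $t\ge\vec a_{k+1}$, it also returns $G(t)$ and the record of $G(t)$. Queries thus supply the values, one-sided slopes and adjacent breakpoints of both curves.

An *evaluation method* knows $n,k,r$ and $\vec a_1$, and otherwise accesses $\boldsymbol a$ only through adaptive queries. It may use randomness and unlimited computation. This class includes bisection, secant and Newton steps, and all their safeguarded combinations.

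**Theorem 3.** *Let $2\le k\le n/2$, and let $1\le N\le n/16$ be an integer. There is a family of $2^N$ instances, with integer data of $O(\log n+N\log(Nn/k))$ bits per number, that has the following property. On a uniformly random member, any evaluation method with at most $N/12$ queries outputs $u^\star$ with probability at most $5/8$. Moreover, with probability at least $3/4$, there are at least $n/10$ entries whose side of $l^\star$ is not determined by the answers.*

*Proof.* **Reduction to one equation.** Put $k_0=\lfloor k/2\rfloor$, $p_0=k-k_0$ and $\lambda=kp_0/k_0\in[k,2k]$. For a positive integer $z$ chosen below, let

$$A=z+1,\qquad r=k_0(A-1-z)=0.\tag{4.3}$$

Take $k_0$ entries equal to $A$, $p_0$ entries equal to $1$, and one entry equal to $0$. All other entries will be negative. Write $Z(l)=\sum_{a_i<0}(a_i-l)_+$. For $1\le u\le A$ and $l\le0$,

$$F(u)=\frac{k_0}k(u-1-z),\qquad \varphi(u)-\varphi(0)=p_0(u-1),\qquad \varphi(l)-\varphi(0)=Z(l)-l.$$

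Consider the decreasing function

$$E(l)=Z(l)-(\lambda+1)l-p_0z.$$

If its zero is negative, these formulas show that the zero is $l^\star$ and that $u^\star=1+z+kl^\star/k_0\in(1,A)$.

**Construction.** Put

$$\mu=\Big\lfloor\frac{n-k-1}{4N}\Big\rfloor\ge\frac n{20N},\qquad \kappa=\Big\lceil\frac{8n}k\Big\rceil,\qquad w_i=n(60N\kappa)^{N-i}.$$

Let $c_0=-2p_0k_0w_0$ and $z=2(\lambda+1)k_0w_0$. Place $4N$ *blocks* of $\mu$ equal entries at $c_0$, and place any remaining entries at $2c_0$. Then $E(c_0)=0$.

We modify this vector in $N$ stages, using independent uniform coins $\xi_1,\dots,\xi_N\in\{1,2\}$. After stage $i$, the following will hold for a center $c_i$ and the window $W_i=[c_i-w_i,c_i+w_i]$:

- The window contains $4N-2i$ blocks, all at $c_i$, and no other entry.
- Exactly $i$ blocks lie above the window.
- We have $|E(c_i)|\le\mu$.

On $W_i$, the function $E$ is the contribution of the blocks in $W_i$ plus an affine function of slope $-\Lambda$. Here $\Lambda=\lambda+1+i\mu$ satisfies $k\le\Lambda\le23N\mu$.

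In stage $i+1$, put $\delta=\xi_{i+1}\kappa w_{i+1}$ and $c_{i+1}=c_i+\delta$. Of the blocks at $c_i$, move one to $c_{i+1}+x$, one to $c_{i+1}-x-(4N-2i)\delta$, and the others to $c_{i+1}$. This preserves their sum. For $x>0$, the new value of $E$ at $c_{i+1}$ is $E(c_i)-\Lambda\delta+\mu x$. Choose the integer $x$ so that this expression lies in $(0,\mu]$ if $\xi_{i+1}=1$, and in $[-\mu,0)$ if $\xi_{i+1}=2$.

Then $|x-\Lambda\delta/\mu|\le2$, and so

$$w_{i+1}<8w_{i+1}-2\le x\le24N\delta.$$

The two detached blocks lie on opposite sides of $W_{i+1}$. They are within $28N\delta<w_i$ of $c_i$. Hence $W_{i+1}\subset W_i$, and the three properties persist.

All changes after stage $i$ take place inside $W_i$ and preserve the sum of the entries. They therefore leave $Z$ and $\varphi$ unchanged outside the interior of $W_i$.

In the final vector, $|E(c_N)|\le\mu\le w_N$ and the slope of $E$ is below $-1$. Thus $l^\star\in W_N\subset(-\infty,0)$. The $2N\mu\ge n/10$ entries at $c_N$ lie below $l^\star$ if $\xi_N=1$, and above it if $\xi_N=2$. The bound on the number of bits follows from the value of $w_0$.

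**Separation.** Fix the first $i$ coins. The two possible windows $W_{i+1}$ are disjoint, since $\kappa>2$. In particular, distinct members of the family have distinct $l^\star$ and distinct $u^\star$.

The two possible images $\varphi(W_{i+1})$ are also disjoint. Indeed, $\varphi(l)=\varphi(0)+E(l)+\lambda l+p_0z$ for $l\le0$. After stage $i+1$, the values of $\varphi$ at the two possible centers therefore differ by at least

$$\lambda\kappa w_{i+1}-2\mu\ge8nw_{i+1}-2n>2nw_{i+1},$$

and $\varphi$ is $n$-Lipschitz. Later stages do not change these images, because $\varphi$ is monotone on the window and fixed at its endpoints.

**Counting queries.** We expose the coins in order, as they are needed. For a query at $t$, put $t'=t$ if $t<0$ and $t'=G(t)$ otherwise. In the second case, $t'\in W_i$ if and only if $\varphi(t)\in\varphi(W_i)$, and $\varphi(t)$ is the same for all members. So, given the earlier coins, the event $t'\in W_i$ depends only on $\xi_i$ and has probability at most $1/2$.

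To answer the query, expose coins until $t'$ lies outside the current window $W_i$, and then expose one more. Stop early if the coins run out. The first $i$ coins determine $t'$ and all values and counts in the answer. The next coin fixes the smallest and largest entries in $W_i$, and hence the nearest entries in the answer.

A query thus exposes at most three coins in conditional expectation. After at most $N/12$ queries, Markov's inequality shows that $\xi_N$ has been exposed with probability at most $1/4$. If it has not, it is still uniform given the answers. This proves the second claim and bounds the success probability by $\frac14+\frac34\cdot\frac12=\frac58$. ∎

Taking $N=\lfloor n/16\rfloor$ shows that the $O(n)$ evaluations of EIPS are optimal in order among evaluation methods, for $2\le k\le n/2$.

**Remark 4.2.** The second claim limits what better filtering can achieve. Suppose a query is charged only one operation for each entry whose side of $l^\star$ is undetermined. An always correct evaluation method still pays $\Omega(nN)$ in expectation. This is $\Omega(n^2)$ for $O(n\log n)$-bit data. For $k=\Theta(n)$ and $O(\log n)$-bit data, it is $\Omega(n\log n/\log\log n)$.

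### 4.3 Tightness of the upper bounds

**Theorem 4.** *Let $\epsilon=0$, and let EIPS use the filter.*

*(a) With the warm start, its worst-case cost is $\Theta(n^2)$, uniformly for $2\le k\le n/2$.*

*(b) With the cold start, its worst-case cost is $\Theta(n^3)$, and this order is attained for $k=2$.*

*Proof.* (a) The upper bound is Theorem 1. For the lower bound, use the family of Theorem 3 with $N=\lfloor n/16\rfloor$. The iterates of EIPS can be computed with $O(1)$ queries per iteration or halving. Since EIPS is always correct, some member requires $\Omega(n)$ iterations and halvings in total.

On this member $r=0$, so the Initialization step ends at $i=1$. Only three distinct entry values are at least $\vec a_{k+1}$, so the proof of Lemma 2 gives $O(1)$ Pivot iterations. By Lemma 3, these contain $O(\log n)$ halvings. The Exact step therefore has $\Omega(n)$ iterations. By Lemma 2, its $j$-th call processes at least $j-O(1)$ entries. The total is $\Omega(n^2)$.

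(b) The upper bound follows from Lemmas 2 and 3, since a call costs $O(n^2)$. For the lower bound, use the family of Theorem 3 with $k=2$, dimension $n'=\lceil n/2\rceil$ and $N=\lfloor n'/16\rfloor$. No entry lies in $(1,u^\star)$, so Newton's method for $D$, started at $1$, is an evaluation method that solves every member. Choose a member on which it takes $\Omega(n)$ steps.

Put $M=n-n'$ and $K=\max\{n,2|c_0|,z+1\}$. In front of this vector, insert the entries

$$-K^M,\ -K,\ -K^2,\ \dots,\ -K^{M-1}$$

in the order shown. Also increase the largest entry $A$, keeping $r=A-1-z$. Neither change affects $u^\star$ or the values of $D$ on $[1,u^\star]$.

For large $A$, the Initialization step has $u^1=r/2$ and $u^2=-1-z$, and it returns Flag 3. The trial point satisfies $(u^1+u^2)/2\le u_C<u_R=u^1$, so it tends to infinity with $A$. Rule 3 sets $u_R\gets u_C$ and starts the Exact step at $u_L=1$. Take $A$ so large that $G(u_R)<-K^M$. The filter then removes only the entry $A$. There follow $\Omega(n)$ calls at points $u\in(1,z+1)$, each with $H=1$.

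Consider one such call, and suppose the smallest entry of $\boldsymbol v$ is $-K^j$ with $j\ge2$. The other entries of $\boldsymbol v$, and also $u$, have modulus at most $K^{j-1}$. The only possible positive entry of $\boldsymbol v$ is $1<u$. Thus the numerator in (2.3) lies in $[-2K^j,-K^j)$. It follows that $\rho<-K^{j-1}$, and that $\rho\ge-K^j$ when $|\boldsymbol v|\ge3$.

The forward scan therefore appends every entry. Afterwards, as long as $j\ge2$, only the current smallest entry can be deleted. The first sweep deletes $-K^M$ and $-K^{M-1}$. The remaining inserted entries are in decreasing order, so each of the next $M-4$ sweeps deletes exactly one. Each sweep visits at least $n'-1$ entries. Hence every one of these calls costs $\Omega(n^2)$. ∎

## 5 Uniformly distributed inputs

The experiments in [9] draw $\boldsymbol a$ uniformly from $[0,1]^n$, with $k$ a fraction $\tau_k$ of $n$ and $r=\tau_r\mathrm T_{(k)}(\boldsymbol a)$. We show that one endpoint of the bracket can stall in this model too. Take $k=\lfloor\tau_kn\rfloor$.

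**Theorem 5.** *Fix $\tau_k\in(0,1/2)$ and $\tau_r$ such that*

$$d:=\tau_r(1-\tau_k/2)-(1-2\tau_k)\in(0,\tau_k),\qquad d\ne\tau_k/2.$$

*There are constants $c,C>0$ such that the following holds with probability tending to one. For every $\epsilon\ge0$ and either start, EIPS makes at least $c\log\min\{n,1/\epsilon\}-C$ calls that each process at least $cn$ entries. In particular, its cost for $\epsilon=0$ is $\Omega(n\log n)$.*

*Proof.* Write $\tau=\tau_k$. All limits below are in probability.

**Limiting curves.** By the Glivenko–Cantelli theorem, $m(t)/n\to1-t$ uniformly on $[0,1]$. Hence $r/k\to1-2\tau+d$, and $\varphi(t)/n$ converges uniformly on $[0,1]$ to $\tau t+(1-t)^2/2$. This parabola is symmetric about $1-\tau$. Uniformly for $u=1-y\in[\vec a_{k+1},\vec a_1]$, we obtain

$$G(u)=1-2\tau+y+o(1),\qquad D(u)=y+\frac{y^2}{2\tau}-d+o(1).$$

Thus $u^\star\to1-y^\star$ for some $y^\star\in(0,d)$. Uniformly for $y\le d$, both $p/n$ and $q/n$ tend to $\tau-y>0$. By (2.1), $s(u)=1+y/\tau+o(1)$ there.

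**First iteration.** Since $1-2\tau+d<1-\tau$ and $D(\vec a_1)\to-d$, the run has Flag 1. By (2.2), $u_C\to1-2d$. If $2d<\tau$, there is no halving. If $2d>\tau$, there is exactly one, after which $u_C\to1-d$.

We may assume that $\epsilon$ is below a small constant, since the claim is otherwise trivial for large $C$. The first iteration then sets $u_L$, and $u_L\to1-y_L$ with $y_L\in\{d,2d\}$. In particular, $y_L>y^\star$.

**Later iterations.** Put $e_L=u^\star-u_L$, $e=u_R-u^\star$, $\sigma_L=\sigma(u_L,u^\star)$ and $\sigma_R=\sigma(u^\star,u_R)$. Uniformly for $u_R\in(u^\star,\vec a_1]$,

$$\sigma_L=1+\frac{y_L+y^\star}{2\tau}+o(1),\qquad \frac12\le\sigma_R\le1+\frac{y^\star}\tau+o(1).$$

So there is a constant $\eta\in(0,1/2)$ such that, with probability tending to one, every secant step from this $u_L$ satisfies

$$u_C-u^\star=\frac{e_L(\sigma_L-\sigma_R)}{\sigma_Le_L+\sigma_Re}\,e\ge2\eta e.$$

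With probability tending to one, all gaps between consecutive entries are also at most $n^{-1/2}$.

Suppose that $\eta e>\max\{\epsilon,n^{-1/2}\}$. Then $D(u_C)\le-\eta e<-\epsilon$. Rule 2 does not apply, because $(u_L,u^\star)$ contains entries. Rule 3 lowers $u_C$ by at most $n^{-1/2}$. Hence the loop continues with the same $u_L$, and the new value of $e$ is at least $\eta e$.

The initial value of $e$ tends to $y^\star>0$, which gives the stated number of calls. In each of them, the final list contains all entries of $(l^\star,u^\star)$. There are $(2(\tau-y^\star)+o(1))n$ such entries. ∎

**Remark 5.1.** The hypothesis holds at the grid points $(\tau_k,\tau_r)=(0.1,0.9)$, $(0.2,0.7)$ and $(0.3,0.6)$ of [9], among others. For fixed $\epsilon>0$, the lower bound is eventually linear in $n$, so it is consistent with the reported timings. It shows that the constant in any linear bound must grow at least like $\log(1/\epsilon)$.

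## 6 Conclusion

In exact arithmetic and with zero tolerance, the worst-case cost of filtered EIPS is $\Theta(n^2)$ with the warm start and $\Theta(n^3)$ with the cold start. The warm start therefore saves a factor of order $n$. For $2\le k\le n/2$, no exact method based on evaluating the two curves can improve the order of the number of evaluations. Superlinear cost also occurs on small integers and on uniform data. For uniform data we have proved only a lower bound, and the exact average cost remains open.
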